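# Stegall's Principle for Parametric Families and the Calculus of Marginal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus of marginal functions in infinite dimensions assumes that minimizers exist and stay norm compact as the parameter varies. We ask when a single linear perturbation secures this for all problems of a coercive, possibly nonconvex family. We obtain exact answers for infinite-dimensional Hilbert spaces and for $L^r$ and $\ell_r$ with $1<r\le2$. Put $d=1$ in the first two cases and $d=1/(r-1)$ in the third. Every Lipschitz family over a compact metric space admits such a perturbation if and only if that space has zero $d$-dimensional Hausdorff measure. For $n$-parameter families with a modulus of semiconcavity $\omega$, the condition is $\liminf_{t\downarrow0}\omega(t)^d/t^n=0$. Thus in Hilbert space a generic perturbation works for one uniformly $C^1$ parameter. With one Lipschitz parameter, or two affine ones, every perturbation may leave almost all the problems unsolvable. For $r>2$ the thresholds are found up to the endpoint. We give applications to subgradients and Lipschitz continuity of marginal functions and to nearest points.

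## 1 Introduction

A large part of sensitivity analysis concerns the *marginal function*

$$(1.1)\qquad \mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\}$$

and its solution map $S(x):=\{y\in F(x)\mid\varphi(x,y)=\mu(x)\}$. For locally Lipschitzian costs and closed-graph mappings in Asplund spaces, Mordukhovich and Nam [13] estimated the singular subdifferential of $\mu$ by the mixed coderivative of $F$:

$$(1.2)\qquad \partial^\infty\mu(\bar x)\subset\bigcup_{\bar y\in S(\bar x)}D_M^*F(\bar x,\bar y)(0).$$

They deduced that a lower semicontinuous $\mu$ is locally Lipschitzian when $F$ is Lipschitz-like at the minimizers. Both results require a form of *inner semicompactness* of $S$: along convergent sequences of parameters, minimizers must exist and have norm convergent subsequences. The same hypothesis appears in Mordukhovich [12] and in the recent work of Long et al. [10, Theorem 4.12]. In finite dimensions it follows from coercivity. In infinite dimensions it is an assumption about the unknown solutions.

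For a single problem there is a classical remedy. By the principles of Ekeland and Lebourg [5] and Stegall [16], a sufficiently coercive lower semicontinuous function on a reflexive space has a strong minimum after a generic linear perturbation, or *tilt*. This suggests passing from (1.1) to

$$(1.3)\qquad \mu(x,p):=\inf\{\varphi(x,y)-\langle p,y\rangle\mid y\in F(x)\}.$$

A tilt independent of $x$ changes neither the constraints nor the dependence of the cost on the parameter. *Can one tilt give existence and compactness of minimizers for all $x$?*

Baire's theorem handles countably many parameters. The parametric principles of Georgiev [6], Veselý [18], and Deville and Procházka [3] assume convexity in $y$ and let a nonlinear perturbation vary with $x$. Topalova and Zlateva [17] treat nonconvex problems, also with parameter-dependent perturbations, and reach their conclusion at generic parameters. We know of no earlier result that settles the question above for an interval of parameters.

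We show that the answer is governed by a dimension. Let $Y$ be an infinite-dimensional Hilbert space or $L^r[0,1]$ with $1<r\le2$, and put $d=1$; or let $Y=\ell_r$ with $1<r\le 2$, and put $d=1/(r-1)$. Consider lower semicontinuous families over a compact parameter space $X$ for which (1.3) is bounded and uniformly continuous when $p$ stays bounded. Neither convexity nor weak lower semicontinuity is assumed. Our main result, Theorem 4.3, states that every such family with Lipschitz dependence on $x$ admits a common tilt exactly when

$$(1.4)\qquad \mathcal H^d(X)=0,$$

where $\mathcal H^d$ is Hausdorff measure. For families over $[0,1]^n$ with a modulus of semiconcavity $\omega$, the exact condition is

$$(1.5)\qquad \liminf_{t\downarrow0}\ \omega(t)^d/t^n=0.$$

When these conditions hold, a generic tilt works. When they fail, there is a family in which, for *every* tilt, *almost no* problem has a minimizer. In Hilbert space, one uniformly $C^1$ parameter is therefore allowed, while one Lipschitz parameter or two affine parameters are not. For $L^r$ and $\ell_r$ with $r>2$ we obtain the thresholds with $d=1/(r-1)$, but we do not decide the endpoint cases.

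The positive results come from applying the Borwein–Preiss principle [1] to averages of (1.3) over the parameter. Asymptotic smoothness was brought into differentiability theory by Johnson et al. [7], and Lindenstrauss, Preiss and Tišer [9] combined it with variational principles to obtain dimension thresholds. We borrow that idea, together with the Baire scheme of Deville, Godefroy and Zizler [2] and the sup-convolution of Lasry and Lions [8]. That generic conclusions in Hilbert space can fail almost everywhere is known from Matoušek and Matoušková [11]. Our counterexamples rest on a convex recursion, Lemma 4.1, which reaches the critical exponent itself.

Section 2 collects definitions and tools. Section 3 proves the simultaneous variational principles, and Section 4 proves their sharpness. Section 5 returns to marginal functions and determines, for Hölder families in $\ell_r$ with $1<r\le2$, when a generic tilt removes the compactness hypothesis from [13]. It also treats quadratic perturbations and distances to moving sets.

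All spaces are real. We write $\mathbb B$ for the closed unit ball, $|\cdot|$ for the Euclidean norm, $t_+:=\max\{t,0\}$, and $\overline{\mathbb R}:=(-\infty,\infty]$. Lower semicontinuity (l.s.c.) refers to the norm topology. A property is *generic* if it holds on a dense $G_\delta$ set.

## 2 Preliminaries

Unless stated otherwise, $X$ is a compact metric space with metric $\varrho$, $P$ is a Banach space of tilts, and $Y=P^*$. For reflexive $Y$ this means $P=Y^*$. Given $f\colon X\times Y\to\overline{\mathbb R}$, put

$$\mu(x,p):=\inf_{y\in Y}\{f(x,y)-\langle p,y\rangle\},$$

and let $S(x,p)$ be the set of minimizers. Formula (1.3) corresponds to $f=\varphi$ on $\operatorname{gph}F$ and $f=\infty$ elsewhere.

A *modulus* is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$, positive for $t>0$, such that $\omega(0+)=0$ and $\omega(t)/t^2$ is nonincreasing.

**Definition 2.1 (classes of families).** An l.s.c. function $f$ is an *admissible family* if $\mu$ is finite, bounded, and uniformly continuous on $X\times R\mathbb B$ for every $R>0$. An admissible family is:

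**(i)** *Lipschitz* if for every $R$ the functions $\mu(\cdot,p)$, $\|p\|\le R$, have a common Lipschitz constant $\Lambda>0$;

**(ii)** *of class $\omega$*, when $X\subset\mathbb R^n$, if for every $R$ there is $\Lambda>0$ such that each $g=\mu(\cdot,p)$ with $\|p\|\le R$ has the following property: for every $x\in X$ there is $\xi\in\mathbb R^n$ with $|\xi|\le\Lambda$ and

$$(2.1)\qquad g(x')\le g(x)+\langle\xi,x'-x\rangle+\Lambda\,\omega(|x'-x|)\quad\text{for all }x'\in X.$$

Since $\mu$ is concave in $p$, the boundedness requirement already makes it Lipschitz in $p$ on balls, uniformly in $x$.

These conditions can be read from the data. Suppose that $F$ has nonempty closed values in a fixed ball. The family is admissible if $F$ is Hausdorff continuous and $\varphi$ is bounded and uniformly continuous on bounded sets. It is Lipschitz if both are Lipschitz, and of class $t^\alpha$ if both are $\alpha$-Hölder. Property (2.1) with a fixed $\Lambda$ passes to finite-valued infima, as one sees by taking a limit of the vectors $\xi$. Hence an infimum of functions on a convex set whose gradients have a common bound and a common concave modulus of continuity $m$ satisfies (2.1) with $\omega(t)=t\,m(t)$. We call this the *uniformly $C^1$* case.

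To measure lack of compactness, define for $\eta>0$

$$D_\eta(x,p):=\{y\in Y\mid \mu(x,p+u)\le\mu(x,p)-\langle u,y\rangle+\eta\ \text{ for all }u\in\mathbb B\}.$$

For an admissible family this set is bounded and contains all $\eta$-minimizers at $(x,p)$. Put

$$\chi(x,p):=\inf_{\eta>0}\ \inf_L\ \sup_{y\in D_\eta(x,p)}\operatorname{dist}(y,L),$$

where $L$ runs over the finite-dimensional subspaces of $Y$. We say that the family is *well posed* at $(x,p)$ if $\chi(x,p)=0$. Uniqueness of the minimizer is not required.

**Lemma 2.2 (well-posedness and inner semicompactness).** *Let $f$ be admissible.*

**(i)** *For every compact $N\subset X$ and every $\varepsilon>0$, the set $\{p\mid\chi(x,p)<\varepsilon\text{ for all }x\in N\}$ is open.*

**(ii)** *Let $\chi(x,p)=0$. If $x_k\to x$ and $f(x_k,y_k)-\langle p,y_k\rangle-\mu(x_k,p)\to0$, then a subsequence of $\{y_k\}$ converges in norm to a point of $S(x,p)$.*

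*In particular, if $f$ is well posed at $(x,p)$ for all $x$, then $S(\cdot,p)$ has nonempty compact values and is inner semicompact everywhere.*

**Proof.** Uniform continuity gives

$$(2.2)\qquad D_{\eta/2}(x',p')\subset D_\eta(x,p)\quad\text{and}\quad D_{\eta/2}(x,p)\subset D_\eta(x',p')$$

for $(x',p')$ near $(x,p)$. Thus $\chi$ is upper semicontinuous, which proves (i). In (ii), each set $D_\eta(x,p)$ contains a tail of $\{y_k\}$. The sequence is therefore bounded and lies arbitrarily close to finite-dimensional subspaces, so it is relatively compact. Its cluster points are minimizers because $f$ is l.s.c. and $\mu$ is continuous. $\triangle$

The next observation drives all the positive results. At an ill-posed parameter, a small change of tilt lowers the value at a linear rate while hardly raising it at any other parameter.

**Lemma 2.3 (descent at an ill-posed parameter).** *Let $f$ be admissible and $\chi(x_0,p)>\varepsilon>0$. Let $s\in(0,1]$ and $\eta>0$, and let $Z\subset P$ be a closed subspace of finite codimension. Then there is $u\in Z$ with $\|u\|\le s$ such that*

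$$\mu(x_0,p+u)\le\mu(x_0,p)-\varepsilon s\quad\text{and}\quad\mu(x,p+u)\le\mu(x,p)+\eta\ \text{ for all }x\in X.$$

**Proof.** By (2.2) and compactness of $X$, some finite set $Y_0\subset Y$ meets every $D_\eta(x,p)$, $x\in X$. Let $L$ be the span of $Y_0$ and $Z^\perp$. Its annihilator $L_\perp\subset P$ is contained in $Z$, and every $u\in L_\perp\cap\mathbb B$ satisfies the second inequality.

Take $\varepsilon<\varepsilon'<\chi(x_0,p)$ and $y\in D_{(\varepsilon'-\varepsilon)s}(x_0,p)$ with $\operatorname{dist}(y,L)>\varepsilon'$. This distance equals the norm of the restriction of $y$ to $L_\perp$. So some $u\in L_\perp$ with $\|u\|\le s$ has $\langle u,y\rangle\ge\varepsilon's$, and the first inequality follows. $\triangle$

**Definition 2.4 (asymptotic smoothness and critical dimension).** Let $q>1$. The space $P$ is *asymptotically $q$-smooth* if there is $C$ such that for every $p\in P$ and $s>0$ some closed finite-codimensional subspace $Z$ satisfies

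$$(2.3)\qquad \|p+u\|^q\le\|p\|^q+Cs^q\quad\text{for all }u\in Z\text{ with }\|u\|\le s.$$

A reflexive space $Y$ has *critical dimension* $d>0$ if $Y^*$ is asymptotically $(d+1)$-smooth and $Y$ contains a normalized basic sequence $\{e_i\}$ such that, for some $M$ and all finitely supported $v$,

$$(2.4)\qquad \Big\|\sum_iv_ie_i\Big\|\le M\|v\|_{1+1/d}.$$

The classical examples, with $1<r<\infty$, are as follows.

| Space $Y$ | Critical dimension $d$ |
|---|---|
| infinite-dimensional Hilbert space | $1$ |
| $\ell_r$ | $1/(r-1)$ |
| $L^r[0,1]$ | $1/(\max\{r,2\}-1)$ |

Indeed, in $\ell_q$ one takes for $Z$ a far tail subspace. In Hilbert and Lebesgue spaces one takes the kernel of a norming functional of $p$ and uses the power type of uniform smoothness. Estimate (2.4) holds for orthonormal or disjointly supported unit vectors, except in $L^r$ with $r<2$, where one uses the Rademacher functions.

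We close the section with two known results. The first is from Borwein and Preiss [1].

**Theorem 2.5 (smooth variational principle).** *Let $\psi\colon P\to\overline{\mathbb R}$ be l.s.c. and bounded below, let $q\ge1$ and $\delta,\tau>0$, and let $\psi(p_0)<\inf\psi+\delta$. Then there are a point $\bar p$ with $\|\bar p-p_0\|<\tau$, a bounded sequence $\{p_k\}$, and weights $\theta_k\ge0$ with sum $1$ such that $\bar p$ minimizes $\psi+\delta\tau^{-q}\sum_k\theta_k\|\cdot-p_k\|^q$.*

The second combines [12, Theorem 3.38] with [13, Theorems 5.2 and 5.3]. Here $\partial$ and $\partial^\infty$ are the basic and singular subdifferentials, and $D_N^*$ and $D_M^*$ are the normal and mixed coderivatives, as defined in [13, Section 2]. Our proofs do not use their definitions. Recall that $F$ is *Lipschitz-like* around $(\bar x,\bar y)$ if $F(x)\cap V\subset F(x')+\ell|x-x'|\mathbb B$ for some $\ell$, some neighborhood $V$ of $\bar y$, and all $x,x'$ near $\bar x$.

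**Theorem 2.6 (calculus under inner semicompactness).** *Let $Y$ be reflexive, let $F\colon\mathbb R^n\rightrightarrows Y$ have closed graph, and let $\varphi$ be locally Lipschitzian. Suppose that (1.1) is finite and continuous and that $S$ has nonempty values and is inner semicompact at $\bar x$. Then (1.2) holds, and*

$$(2.5)\qquad \partial\mu(\bar x)\subset\bigcup\big\{x^*+D_N^*F(\bar x,\bar y)(y^*)\ \big|\ \bar y\in S(\bar x),\ (x^*,y^*)\in\partial\varphi(\bar x,\bar y)\big\}.$$

*If $F$ is Lipschitz-like around $(\bar x,\bar y)$ for all $\bar y\in S(\bar x)$, then $\mu$ is Lipschitz continuous around $\bar x$.*

## 3 Simultaneous Variational Principles

We first select a tilt at which the descent of Lemma 2.3 lowers a prescribed average of the values by at most $O(s^q)$. It is important that the constant does not depend on the average chosen.

**Lemma 3.1 (choice of the tilt).** *Let $P$ be asymptotically $q$-smooth, let $f$ be admissible, and fix $p_0\in P$ and $\tau>0$. There is a constant $K$ such that for every $1$-Lipschitz functional $\Psi\colon C(X)\to\mathbb R$ one can find $\bar p$ with $\|\bar p-p_0\|<\tau$ and the following property.*

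*Whenever $\chi(x_0,\bar p)>\varepsilon>0$ and $s\in(0,1]$, there is $u$ with $\|u\|\le s$ for which $g:=\mu(\cdot,\bar p)$ and $\tilde g:=\mu(\cdot,\bar p+u)-s^q$ satisfy*

$$(3.1)\qquad \tilde g\le g,\qquad g(x_0)-\tilde g(x_0)\ge\varepsilon s,\qquad\Psi(g)-\Psi(\tilde g)\le Ks^q.$$

**Proof.** Let $U:=p_0+(\tau+1)\mathbb B$ and $\delta:=1+2\sup_{X\times U}|\mu|$. Put $\psi(p):=\Psi(\mu(\cdot,p))$ on $U$ and $\psi:=\infty$ elsewhere. Then $\psi$ is l.s.c., and its oscillation on $U$ is less than $\delta$. Theorem 2.5 provides $\bar p$, $p_k$, and $\theta_k$.

Given $s$, choose $k_0$ so that $\sum_{k>k_0}\theta_k(\|\bar p-p_k\|+1)^q\le s^q$. Let $Z$ be the intersection of the subspaces given by (2.3) for the points $\bar p-p_k$, $k\le k_0$. For $u\in Z$ with $\|u\|\le s$ we have $\bar p+u\in U$, and minimality of $\bar p$ gives

$$\psi(\bar p)-\psi(\bar p+u)\le\delta\tau^{-q}(C+1)s^q.$$

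Choose $u$ by Lemma 2.3 with $\eta=s^q$. Then (3.1) holds with $K:=\delta\tau^{-q}(C+1)+1$. $\triangle$

**Theorem 3.2 (Lipschitz families).** *Let $P$ be asymptotically $(d+1)$-smooth, let $f$ be a Lipschitz family, and let $N\subset X$ satisfy $\mathcal H^d(N)=0$. Then the tilts $p$ such that $f$ is well posed at $(x,p)$ for all $x\in N$ form a dense subset of $P$. If $N$ is compact, this subset is a dense $G_\delta$.*

**Proof.** Fix $p_0$ and $\tau$, and let $\Lambda$ correspond to $R=\|p_0\|+\tau+1$. For each $k\ge1$, cover $N$ by balls with centers $x_{kj}$ and radii $t_{kj}>0$ such that $\sum_jt_{kj}^d\le4^{-k}$. The functional

$$\Psi(g):=\sum_{k,j}2^k\,t_{kj}^d\,g(x_{kj})$$

is $1$-Lipschitz. Take $\bar p$ from Lemma 3.1, and suppose that $\chi(x_0,\bar p)>\varepsilon>0$ for some $x_0\in N$.

For each $k$ choose a ball of the $k$th cover containing $x_0$, with center $x_{kj}$ and radius $t$. Put $s:=4\Lambda t/\varepsilon$, which is at most $1$ for large $k$. The function $g-\tilde g$ in (3.1) is nonnegative and $2\Lambda$-Lipschitz, so its value at $x_{kj}$ is at least $2\Lambda t$. Hence

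$$2^kt^d\cdot2\Lambda t\le\Psi(g)-\Psi(\tilde g)\le K(4\Lambda t/\varepsilon)^{d+1}.$$

The powers of $t$ cancel, and the inequality is false for large $k$. This proves density. The last assertion follows from Lemma 2.2(i). $\triangle$

For smoother families, a drop of size $s$ should be felt on a wider set of parameters. This can fail for $\mu$ itself because of its kinks, but it is true after a sup-convolution.

**Theorem 3.3 (families of class $\omega$).** *Let $P$ be asymptotically $(d+1)$-smooth, let $X\subset\mathbb R^n$ be compact, and let $f$ be of class $\omega$, where $\omega$ satisfies (1.5). Then, for generic $p$, the family is well posed at $(x,p)$ for all $x\in X$.*

**Proof.** Fix $p_0$, $\tau$, and $\varepsilon>0$. By Lemma 2.2(i) and Baire's theorem, it suffices to find $\bar p$ within $\tau$ of $p_0$ with $\chi(\cdot,\bar p)\le\varepsilon$ on $X$.

Take $K$ from Lemma 3.1, and let $\Lambda$ correspond to $R=\|p_0\|+\tau+1$. Let $B\subset\mathbb R^n$ be a ball, of radius $b$, containing all points within $1+1/(4\omega(1))$ of $X$. By (1.5) we can choose $t\in(0,1]$ such that

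$$(3.2)\qquad s:=6\Lambda\omega(t)/\varepsilon\le1\quad\text{and}\quad Ks^{d+1}<(t/b)^n\Lambda\omega(t).$$

Put $\kappa:=\Lambda\omega(t)/t^2$ and define

$$E_g(z):=\max_{x\in X}\{g(x)-2\kappa|x-z|^2\},\qquad\Psi(g):=\frac1{\operatorname{vol}B}\int_BE_g(z)\,dz.$$

This functional is $1$-Lipschitz. Take $\bar p$ from Lemma 3.1. Suppose that $\chi(x_0,\bar p)>\varepsilon$ for some $x_0$, and let $g,\tilde g$ satisfy (3.1).

Every modulus satisfies $\omega(t')\le\omega(t)\big(1+(t'/t)^2\big)$ for all $t'\ge0$. So (2.1) gives $\xi$ with $|\xi|\le\Lambda$ and

$$\tilde g(x_0+v)\le\tilde g(x_0)+\langle\xi,v\rangle+\kappa|v|^2+\kappa t^2\quad\text{whenever }x_0+v\in X.$$

Put $z_0:=x_0-\xi/(4\kappa)$. Subtracting $2\kappa|x_0+v-z|^2$ and maximizing the right-hand side over all $v\in\mathbb R^n$, we get

$$E_{\tilde g}(z)\le\tilde g(x_0)+\kappa t^2+4\kappa|z-z_0|^2-2\kappa|z-x_0|^2.$$

On the other hand, $E_g(z)\ge g(x_0)-2\kappa|z-x_0|^2$ and $g(x_0)-\tilde g(x_0)\ge6\kappa t^2$. Therefore

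$$E_g(z)-E_{\tilde g}(z)\ge\kappa t^2=\Lambda\omega(t)\quad\text{for }|z-z_0|\le t.$$

This ball lies in $B$, since $|z_0-x_0|\le t^2/(4\omega(t))\le1/(4\omega(1))$. Also $E_g\ge E_{\tilde g}$ everywhere. Thus $\Psi(g)-\Psi(\tilde g)\ge(t/b)^n\Lambda\omega(t)$, which contradicts (3.1) and (3.2). $\triangle$

For $n=d=1$ the theorem covers every uniformly $C^1$ family. For example, let $J$ be a function on a Hilbert space whose derivative is uniformly continuous on bounded sets. Its tilted infimum over the sphere of radius $x$ is $\inf_{\|e\|=1}\{J(xe)-x\langle p,e\rangle\}$. So, for generic $p$, the function $J-\langle p,\cdot\rangle$ attains its minimum on *every* sphere centered at the origin.

For the pair $(c_0,\ell_1)$ there is no restriction on the dimension. We use this in Section 5.

**Proposition 3.4 (tilts from $c_0$).** *Let $P=c_0$ and $Y=\ell_1$, and let $f$ be admissible. Then, for generic $p$, the family is well posed at $(x,p)$ for all $x\in X$.*

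**Proof.** Fix $\varepsilon>0$ and a ball $U=p_0+s\mathbb B$ with $s\in(0,1]$. Choose $x_1,\dots,x_m$ so that each $x\in X$ has some $x_j$ with $|\mu(x,\cdot)-\mu(x_j,\cdot)|\le\varepsilon s/4$ on $U$. Put $\psi:=\sum_j\mu(x_j,\cdot)$ and take $0<\eta<\varepsilon s/(2m+2)$. Choose $\bar p\in U$ such that $\bar p-p_0$ is finitely supported and $\psi(\bar p)<\inf_U\psi+\eta$.

Suppose that $\chi(x_0,\bar p)>\varepsilon$. Apply Lemma 2.3 with $Z$ consisting of the vectors that vanish on the support of $\bar p-p_0$. Then $\bar p+u\in U$ and $\psi(\bar p+u)\le\psi(\bar p)+m\eta-\varepsilon s/2<\inf_U\psi$, a contradiction. Lemma 2.2(i) and Baire's theorem finish the proof. $\triangle$

## 4 Sharpness of the Thresholds

In the examples below, the $i$th coordinate of the tilt can create minimizers only near one parameter $a_i$. One may picture it as a peak of height $|p_i|$ standing on a water level $\lambda_{i-1}(p)$. The level is raised just enough to keep the total size of the exposed peaks small. The essential point is that this level is a *convex* function of $p$, so its negative is the value of a tilted minimization problem.

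**Lemma 4.1 (convex levels).** *Let $d>0$ and $q=d+1$, and suppose that either $\gamma=d\ge1$ or $\gamma>d$. For every $w>0$ there are $A\ge1$ and convex functions $0=\lambda_0\le\lambda_1\le\cdots$ on $\ell_q$, with $\lambda_k$ depending only on the first $k$ coordinates, such that*

$$(4.1)\qquad \sum_{j\le k}|p_j|^q\le\lambda_k(p)\le A\|p\|_q^q.$$

*Moreover, with $\lambda_\infty:=\lim_k\lambda_k$ and $z_i(p):=\lambda_{i-1}(p)+|p_i|-\lambda_\infty(p)$, one has*

$$(4.2)\qquad \sum_{i\ge1}z_i(p)_+^\gamma\le w\quad\text{for all }p\in\ell_q.$$

**Proof.** Let $\gamma=d\ge1$. Put $\nu_0:=0$ and define recursively

$$(4.3)\qquad \nu_k(p):=\min\Big\{t\ge0\ \Big|\ \sum_{i\le k}\big(\nu_{i-1}(p)+|p_i|-t\big)_+^d\le w\Big\}.$$

The sum is continuous and nonincreasing in $t$, and it grows with $k$. Hence $\nu_k\ge\nu_{k-1}$. If $\nu_0,\dots,\nu_{k-1}$ are convex, then the sum is jointly convex in $(p,t)$, because $d\ge1$. The epigraph of $\nu_k$ is the set where $t\ge0$ and this sum is at most $w$. So $\nu_k$ is convex.

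Fix $p$ and write $\nu_\infty:=\lim_k\nu_k$. If $\nu_{k-1}\le t<\nu_k$, then the sum in (4.3) exceeds $w$, and all its indices satisfy $\nu_{i-1}\le t$. Thus

$$w<\sum_{i:\ \nu_{i-1}\le t}\big(\nu_{i-1}+|p_i|-t\big)_+^d\quad\text{for }0\le t<\nu_\infty.$$

Integrating in $t$ gives $w\,\nu_\infty(p)\le\|p\|_q^q/q$. Using $t=\nu_\infty$ in (4.3) and letting $k\to\infty$ gives (4.2) for the functions $\nu_k$. Now set $\lambda_k:=\nu_k+\sum_{j\le k}|p_j|^q$. This can only decrease the numbers $z_i$, and (4.1) holds with $A=1+1/(qw)$.

Next let $\gamma>d$. Put $\lambda_k:=A\sum_{j\le k}|p_j|^q$ with $A\ge1$, so that $z_i=|p_i|-A\sum_{j\ge i}|p_j|^q$. For $s\in\{2^m\mid m\in\mathbb Z\}$, let $N_s$ be the number of indices with $z_i>0$ and $s\le|p_i|<2s$. If $N_s\ge1$, the first such index gives $AN_ss^q<2s$. Then $N_s<2s^{-d}/A$ and $s^d<2$. Consequently

$$\sum_i(z_i)_+^\gamma\le\frac{2^{1+\gamma}}A\sum_{s:\ s^d<2}s^{\gamma-d},$$

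which is at most $w$ for large $A$. $\triangle$

**Theorem 4.2 (almost everywhere nonexistence for every tilt).** *Let $Y$ contain a normalized basic sequence satisfying (2.4), and suppose that either $\gamma=d\ge1$ or $\gamma>d$.*

**(i)** *Over every compact metric space $X$ there is a Lipschitz family such that*

$$\mathcal H^\gamma\big(\{x\in X\mid S(x,p)\ne\emptyset\}\big)=0\quad\text{for every }p\in P.$$

**(ii)** *If $\gamma=n/\sigma$ with $0<\sigma\le2$, then over $X=[0,1]^n$ there is a family of class $t^\sigma$ such that $\{x\mid S(x,p)\ne\emptyset\}$ is Lebesgue null for every $p\in P$. For $\sigma=2$ the cost can be taken affine in $x$.*

*In both cases the feasible set does not depend on $x$.*

**Proof.** Put $q=d+1$ and $r=1+1/d$. Let $c(x,a):=\varrho(x,a)$ in (i) and $c(x,a):=|x-a|^\sigma$ in (ii). Fix a sequence $\{a_i\}\subset X$ having every point of $X$ as a cluster point.

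*Step 1: one block.* Fix $w>0$ and take $\lambda_i$ from Lemma 4.1. Let $\lambda_i^*$ be the Fenchel conjugate of $\lambda_i$ on $\mathbb R^i$, with $\mathbb R^0=\{0\}$. By (4.1), it is finite and nonnegative. For $\pi\in\ell_q$ consider the problem

$$(4.4)\qquad \text{minimize}\quad\lambda_{i-1}^*(v)+c(x,a_i)-\sum_{j<i}\pi_jv_j-\pi_i\quad\text{over }i\ge1,\ v\in\mathbb R^{i-1}.$$

Since the $\lambda_i$ are convex, its value is $-h(x,\pi)$, where

$$h(x,\pi):=\sup_{i\ge1}\{\lambda_{i-1}(\pi)+\pi_i-c(x,a_i)\}.$$

Passing to a subsequence with $a_i\to x$, and using (4.1), we obtain

$$(4.5)\qquad 0\le\lambda_\infty(\pi)\le h(x,\pi)\le A\|\pi\|_q^q+\|\pi\|_q.$$

If (4.4) has a solution $(i,v)$, then the supremum is attained at $i$, and (4.5) yields

$$(4.6)\qquad c(x,a_i)\le z_i(\pi).$$

*Step 2: the family.* Split the basic sequence into disjoint subsequences $\{e_{ki}\}_{i\ge1}$, $k\ge1$. Let $\lambda_i^k$, $A_k$, and $h_k$ correspond to $w=1/k$, and put $\varepsilon_k:=A_k^{-1/q}\le1$. A *code* is a sequence $(i_k,v^k)_{k\ge1}$ with $v^k\in\mathbb R^{i_k-1}$ and $\sum_k2^{-k}(\lambda_{i_k-1}^k)^*(v^k)<\infty$. To each code assign

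$$y:=\sum_k2^{-k}\varepsilon_k\Big(e_{ki_k}+\sum_{j<i_k}v_j^ke_{kj}\Big),\qquad f(x,y):=\sum_k2^{-k}\Big[(\lambda_{i_k-1}^k)^*(v^k)+c(x,a_{i_k})\Big].$$

Put $f(x,y):=\infty$ for all other $y$. By (4.1) we have $(\lambda_i^k)^*(v)\ge\varepsilon_k\|v\|_r-1$. Together with (2.4), this shows that the series for $y$ converges absolutely. The coefficients of $y$ determine its code, so $f$ is well defined.

To check that $f$ is l.s.c., let $(x^m,y^m)\to(x,y)$ with $f(x^m,y^m)\le\beta<\infty$. The coefficient functionals of a normalized basic sequence are uniformly bounded, so the coefficients of $y^m$ converge uniformly. Two codes with different $i_k$ differ by $2^{-k}\varepsilon_k$ in the coefficient with the larger of the two indices. Hence, for each $k$, the index $i_k$ of $y^m$ is eventually constant and the vectors $v^k$ converge. By Fatou's lemma, the limits form a code whose cost at $x$ is at most $\beta$. The point assigned to this code has the same coefficients as $y$, so it equals $y$.

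*Step 3: values and minimizers.* Given $p\in P$, put $\pi^k:=(\varepsilon_k\langle p,e_{ki}\rangle)_{i\ge1}$. Then $\|\pi^k\|_q\le\varepsilon_kM\|p\|$ by (2.4), and (4.5) gives

$$0\le h_k(x,\pi^k)\le(M\|p\|)^q+M\|p\|.$$

The tilted cost is the sum, with weights $2^{-k}$, of the objectives (4.4) of the separate blocks. Choosing nearly optimal data in finitely many blocks and $i_k=1$ in the others, we find

$$\mu(x,p)=-\sum_k2^{-k}h_k(x,\pi^k).$$

So $\mu$ is bounded for bounded $p$. On the feasible set, $f(\cdot,y)$ is a constant plus a convex combination of the functions $c(\cdot,a)$. These are $1$-Lipschitz in case (i), and they satisfy (2.1) with $\omega(t)=t^\sigma$ and a common constant in case (ii). Thus $f$ is admissible and belongs to the required class. For $\sigma=2$, subtracting $|x|^2$ makes the cost affine in $x$ without changing the minimizers.

A minimizer must solve (4.4) in every block. By (4.2) and (4.6), for each $k$ the set $\{x\mid S(x,p)\ne\emptyset\}$ is therefore covered by countably many sets $\{x\mid c(x,a_i)\le z_i\}$ with $z_i\ge0$ and $\sum_iz_i^\gamma\le1/k$. In (i) these are balls of radii $z_i$. In (ii) they lie in balls of volume at most $2^nz_i^\gamma$. Letting $k\to\infty$ completes the proof. $\triangle$

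We can now state the main result.

**Theorem 4.3 (exact range of the simultaneous principle).** *Let $Y$ be reflexive with critical dimension $d\ge1$. Let $\mathcal F$ be either the class of Lipschitz families over a compact metric space $X$, or the families of class $\omega$ over $X=[0,1]^n$. The following are equivalent:*

**(a)** *Condition (1.4) holds in the first case, and condition (1.5) holds in the second.*

**(b)** *For every $f\in\mathcal F$ and generic $p\in Y^*$, the family is well posed at $(x,p)$ for all $x\in X$.*

**(c)** *For every $f\in\mathcal F$ there is at least one $p\in Y^*$ such that $S(x,p)\ne\emptyset$ for all $x\in X$.*

*If the critical dimension satisfies $d<1$, then (a) still implies (b). In that case (c) fails for Lipschitz families when the Hausdorff dimension of $X$ exceeds $d$, and it fails for the class $t^\sigma$, $0<\sigma\le2$, when $n>\sigma d$.*

**Proof.** Theorems 3.2 and 3.3 give (a)$\Rightarrow$(b), and Lemma 2.2 gives (b)$\Rightarrow$(c).

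If (1.4) fails, Theorem 4.2(i) with $\gamma=d$ disproves (c). If (1.5) fails, then $\omega(t)\ge c_0t^{n/d}$ on $[0,\sqrt n]$ for some $c_0>0$. Every modulus is also bounded below there by a positive multiple of $t^2$. So families of class $t^\sigma$ with $\sigma:=\min\{n/d,2\}$ are of class $\omega$. Since $n/\sigma\ge d$, Theorem 4.2(ii) disproves (c).

The counterexamples for $d<1$ are the case $\gamma>d$ of Theorem 4.2. $\triangle$

The assumption $d\ge1$ enters only through the convexity of (4.3). We do not know whether (c) implies (a) when $d<1$.

## 5 Marginal Functions

We return to the problems (1.3), now with $x\in\mathbb R^n$, and write $\mu_p:=\mu(\cdot,p)$. The first result makes no assumption on the solution map.

**Theorem 5.1 (generic calculus at all parameters).** *Let $Y$ be reflexive with $Y^*$ asymptotically $(d+1)$-smooth. Let $F\colon\mathbb R^n\rightrightarrows Y$ have closed graph, and let $\varphi$ be locally Lipschitzian. Suppose that over each closed ball the corresponding family is of class $\omega$ for some modulus satisfying (1.5). Then the following hold for generic $p\in Y^*$:*

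**(i)** *The map $S(\cdot,p)$ has nonempty compact values, and (1.2) and (2.5) hold for the cost $\varphi(x,y)-\langle p,y\rangle$ at every $\bar x\in\mathbb R^n$.*

**(ii)** *If $F$ is Lipschitz-like around each point of its graph, then $\mu_p$ is locally Lipschitzian on $\mathbb R^n$.*

**Proof.** Apply Theorem 3.3 on the balls $k\mathbb B$, $k\ge1$, and intersect the resulting dense $G_\delta$ sets. Lemma 2.2 then verifies the hypotheses of Theorem 2.6 at every point. $\triangle$

For $d=1$ the hypothesis forces $n=1$, and the main content is assertion (i). In $\ell_r$, assertion (ii) upgrades $\alpha$-Hölder continuity to Lipschitz continuity whenever $n<\alpha/(r-1)$. Outside this range the conclusions themselves can fail for every tilt, even when $F$ is constant.

**Theorem 5.2 (failure of Lipschitz continuity for every tilt).** *Let $Y=\ell_r$ with $1<r\le2$, let $0<\alpha<1$, and let $n\ge\alpha/(r-1)$. There are a closed set $\Omega\subset Y$ and a locally Lipschitzian $\varphi\colon\mathbb R^n\times Y\to\mathbb R$ with the following properties. For $F\equiv\Omega$ the family is of class $t^\alpha$ over every ball. For every $p\in Y^*$ there is a point at which $\mu_p$ is not locally Lipschitzian and (1.2) fails.*

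**Proof.** Fix an even integer $b$ with $b^{1-\alpha}\ge1+2\pi$, and consider the $\alpha$-Hölder Weierstrass function

$$W(x):=\sum_{k\ge1}b^{-\alpha k}\cos(2\pi b^kx_1).$$

Increase $x_1$ by $t_k:=b^{-k}/2$. The $k$th term changes sign, the later terms do not change, and the earlier terms change by at most $b^{-\alpha k}/2$ in total. So $W$ changes by at least $b^{-\alpha k}/2$ wherever $|\cos(2\pi b^kx_1)|\ge1/2$, which is two thirds of the cube $Q:=[0,1]^n$. If $G\subset Q$ has measure at least $9/10$, then for all large $k$ some such point and its shift both lie in $G$. Hence $W$ is not Lipschitz on $G$.

Let $\{a_i\}$ be dense in $Q$. By mollification, choose Lipschitz functions $c_i$ on $\mathbb R^n$, with a common $\alpha$-Hölder constant, such that

$$0\le c_i(x)-W(x)-|x-a_i|^\alpha\le1/i.$$

Take $\lambda_i$ from Lemma 4.1 with $d=1/(r-1)$, $\gamma=n/\alpha$, and $w=2^{-n}/10$. Let $\{e_i\}$ be the unit vector basis. The sets $\Omega_i:=e_i+\operatorname{span}\{e_1,\dots,e_{i-1}\}$ are at mutual distance at least $1$, so their union $\Omega$ is closed. Put

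$$\varphi(x,y):=\sum_i\big(1-3\operatorname{dist}(y,\Omega_i)\big)_+\big[\lambda_{i-1}^*(y_1,\dots,y_{i-1})+c_i(x)\big].$$

Locally at most one term is nonzero, so $\varphi$ is locally Lipschitzian. We have

$$\mu_p(x)=\inf_i\{c_i(x)-\lambda_{i-1}(p)-p_i\},$$

and the family is therefore of class $t^\alpha$ over every ball.

Taking a subsequence with $a_i\to x$ shows that $\mu_p\le W-\lambda_\infty(p)$ on $Q$. Equality holds outside the balls $\{x\mid|x-a_i|^\alpha<z_i(p)\}$, whose total volume is at most $1/10$ by (4.2). So $\mu_p$ is not Lipschitz on $Q$, and it fails to be locally Lipschitzian at some $\bar x\in Q$. Then $\partial^\infty\mu_p(\bar x)$ contains a nonzero vector by [14, Theorem 9.13], whereas $D_M^*F(\bar x,y)(0)=\{0\}$ for all $y\in\Omega$. $\triangle$

In $\ell_2$, diagonal quadratic perturbations meet no dimension threshold.

**Theorem 5.3 (quadratic perturbations).** *Let $F\colon\mathbb R^n\rightrightarrows\ell_2$ be Hausdorff continuous with nonempty closed bounded values. Let $\varphi$ be locally Lipschitzian and uniformly continuous on bounded sets. Then, for generic $a\in c_0$, conclusions (i) and (ii) of Theorem 5.1 hold for the cost $\varphi(x,y)-\sum_ia_iy_i^2$.*

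**Proof.** The map $\iota(y):=(y_i^2)_{i\ge1}$ from $\ell_2$ to $\ell_1$ is Lipschitz on bounded sets. If $\iota(y^k)$ converges, then the $y^k$ are bounded and have uniformly small tails, so a subsequence converges. It follows that

$$f(x,v):=\inf\{\varphi(x,y)\mid y\in F(x),\ \iota(y)=v\}$$

is l.s.c. Its marginal function with the tilt $a\in c_0$ is that of the perturbed cost, so $f$ is admissible over every ball.

Apply Proposition 3.4 on the balls $k\mathbb B$. For generic $a$, Lemma 2.2(ii) shows that $\iota(y^k)$ has a convergent subsequence whenever $x_k\to x$ and the points $y^k\in F(x_k)$ are asymptotically optimal. Then a subsequence of $\{y^k\}$ converges, and its limit is optimal at $x$. Theorem 2.6 now applies. $\triangle$

Our last application concerns distances to moving sets, here translates of a fixed set. By Stechkin [15] and Edelstein [4], a generic point of a Hilbert space has a nearest point in a given nonempty closed set. This extends to generic translates of a smooth curve, but not of a plane.

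**Corollary 5.4 (nearest points along curves and planes).**

**(i)** *Let $\Omega$ be a nonempty closed subset of a Hilbert space $H$, and let $\Gamma\colon\mathbb R\to H$ be a $C^1$ curve. For generic $p\in H$, every point of $p+\Gamma(\mathbb R)$ has a nearest point in $\Omega$.*

**(ii)** *For every $w>0$ there are $\delta>0$ and a nonempty closed set $\Omega$ in the Hilbert space $\mathbb R^2\times\ell_2$ such that, whenever $\|p\|\le\delta$, the points of the plane $\mathbb R^2\times\{p\}$ having a nearest point in $\Omega$ lie in a set of area at most $2\pi w$.*

**Proof.** (i) The function $m(p):=\inf_{y\in\Omega}\{\frac12\|y\|^2-\langle p,y\rangle\}$ is concave and Lipschitz on bounded sets, and its minimizers are the nearest points to $p$. The family $f(x,y):=\frac12\|y\|^2-\langle\Gamma(x),y\rangle$, $y\in\Omega$, has $\mu(x,p)=m(p+\Gamma(x))$. On a compact interval, a supergradient of $m$ gives (2.1) with $\omega(t)$ equal to $t$ times a concave modulus of continuity of $\Gamma'$. Apply Theorem 3.3 with $n=d=1$ on the intervals $[-k,k]$.

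(ii) Take $\lambda_i$ and $A$ from Lemma 4.1 with $\gamma=d=1$. Put $\beta_i(p):=\lambda_i(2p)$ and $\delta:=1/(16A)$, and let $\{a_i\}$ be dense in $\mathbb R^2$. Let $\Omega_i$ consist of the points $(a_i,v+te_i)$ with

$$v\in\mathb{R}^{i-1},\qquad|v|\le1,\qquad\beta_{i-1}^*(v)\le1,\qquad t=\big(2+2\beta_{i-1}^*(v)-|v|^2\big)^{1/2}\in[1,2].$$

These compact sets are at mutual distance at least $1$, so their union $\Omega$ is closed. Half the squared distance from $(x,p)$ to such a point equals

$$1+\tfrac12\|p\|^2+\tfrac12|x-a_i|^2+\beta_{i-1}^*(v)-\langle p,v\rangle-tp_i.$$

Let $\|p\|\le\delta$. Since $0\le\beta_{i-1}\le\delta$ on $2\delta\mathbb B$, every subgradient $v$ of $\beta_{i-1}$ at $p$ satisfies $|v|\le1$ and $\beta_{i-1}^*(v)\le1$. Using these subgradients along a subsequence with $a_i\to x$, we see that the infimum of the last display is at most $1+\frac12\|p\|^2-\lambda_\infty(2p)$.

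By Fenchel's inequality and $t\le2$, a nearest point in $\Omega_i$ therefore forces $\frac12|x-a_i|^2\le z_i(2p)$. These discs have total area at most $2\pi w$ by (4.2). $\triangle$
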